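# On reciprocal systems and the number of transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant differential $n$-port behavior is known to be realizable with resistors, inductors, capacitors and ideal transformers precisely when it is passive and reciprocal. In this paper, we determine how many transformers are needed in the worst case. Here a transformer is one core with any number of windings, and the number of other elements is unrestricted. We show that $n$ transformers always suffice, whatever the order of the behavior and whether or not it is controllable. If only the transfer function is prescribed, then $n-1$ suffice, which extends the Bott–Duffin theorem to all symmetric positive-real matrices. Both numbers are best possible for every $n$. For $n\ge2$, the number of windings cannot be bounded in terms of $n$ alone.

## 1 Introduction

The subject of this paper is the use of ideal transformers in networks of resistors, inductors, capacitors and transformers (RLCT networks). In answer to a question of Çamlıbel, Willems and Belur (2003), Hughes (2017c) proved that the driving-point behaviors of such networks are exactly the passive and reciprocal behaviors. His theorem requires neither controllability nor the existence of an impedance. However, it places no limit on the number of transformers, and the number used in its proof grows with the order of the system.

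There is a practical reason to seek such a limit: an ideal transformer, like its mechanical counterpart the lever, is difficult to approximate physically. For one-ports, Bott and Duffin (1949) showed that every positive-real function is the impedance of a network without transformers. That statement fails for multiports, even resistive ones. It also concerns only the impedance, and the Bott–Duffin networks have uncontrollable modes of their own.

Our aim is to find the statements that replace the Bott–Duffin theorem for multiports and for behaviors. Throughout, a *transformer* is a single core carrying any finite number of windings. Section 2 sets up the network equations, and Section 3 reviews earlier work. The results are stated in Section 4 and proved in Sections 5 and 6, with supplementary lemmas in Appendix A. Section 7 gives two examples.

The main result is a two-part *transformer theorem*. Part 1 (Theorem 4) strengthens the theorem of Hughes. It shows that an $n$-port behavior is passive and reciprocal if and only if it is the driving-point behavior of an RLCT network with at most $n$ transformers. For each $n$, some controllable behavior of degree two needs all $n$.

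Part 2 (Theorem 5) shows that one transformer can be saved if only the controllable part of the behavior is prescribed. In particular, every symmetric positive-real $n\times n$ matrix is the impedance of a network with at most $n-1$ transformers, and this number is again optimal. Neither part limits the number of windings or of other elements. For the windings this is unavoidable when $n\geq 2$ (Proposition 6).

## 2 Notation and preliminaries

The open right half-plane is denoted $\mathbb C_+$, and $j$ is the imaginary unit. We write $K\ge0$ ($K>0$) for a non-negative (positive) definite matrix. A square real-rational matrix $H$ is *positive-real* if it is analytic in $\mathbb C_+$ and $H(\bar\lambda)^T+H(\lambda)\ge0$ there. We use the standard properties of positive-real matrices and of the McMillan degree (Newcomb, 1966; Anderson and Vongpanitlerd, 1973).

An $n$-port behavior is a set of locally integrable weak solutions
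$$
\mathcal B=\{(\mathbf i,\mathbf v)\mid P(\tfrac d{dt})\mathbf i=Q(\tfrac d{dt})\mathbf v\},\qquad P,Q\in\mathbb R^{n\times n}[s],\quad \operatorname{normalrank}[P\ \ {-Q}]=n. \tag{2.1}
$$
It is controllable if and only if $[P\ \ {-Q}](\lambda)$ has rank $n$ for all $\lambda\in\mathbb C$. Its *admittance* is $P^{-1}Q$ and its *impedance* is $Q^{-1}P$, when these exist. Either one determines, and is determined by, the controllable part of $\mathcal B$ (Polderman and Willems, 1998).

As in Hughes (2017c), $\mathcal B$ is *passive* if, for any given past trajectory, the energy that can be extracted in the future is bounded above. It is *reciprocal* if the convolutions $\mathbf v_b^T\star\mathbf i_a$ and $\mathbf i_b^T\star\mathbf v_a$ agree for any two smooth trajectories with support bounded on the left. These definitions are used only through Lemma 2.

A transformer with real turns $t_1,\dots,t_w$ has $w$ windings. Their voltages are $t_1\epsilon,\dots,t_w\epsilon$ for a common scalar signal $\epsilon$, and their currents $J_1,\dots,J_w$ satisfy $\sum t_kJ_k=0$. A multiport transformer with a turns-ratio matrix is an interconnection of finitely many of these.

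An RLCT network is a finite directed graph in which each edge is a port, a winding or an *element*. Its driving-point behavior always has the form (2.1) (Hughes, 2017b). An element $e$ has a kind $\tau(e)\in\{R,L,C\}$ and a weight $g_e>0$, which is its conductance, reciprocal inductance or capacitance. Its admittance $y_e(s)$ is accordingly $g_e$, $g_e/s$ or $g_es$. Its voltage $u_e$ and current $J_e$ satisfy $(u_e,J_e/g_e)\in\mathcal E_{\tau(e)}$, where
$$
\mathcal E_R=\{(u,h)\mid h=u\},\qquad \mathcal E_L=\{(u,h)\mid \tfrac{dh}{dt}=u\},\qquad \mathcal E_C=\{(u,h)\mid h=\tfrac{du}{dt}\}.
$$
Each $\mathcal E_\tau$ is a real vector space of pairs of locally integrable functions.

Let $\mathcal V$ be the space of real vectors $(\mathbf v,\mathbf u)$ of port and element voltages that arise from node potentials compatible with the transformers. The cycle space of a graph is the orthogonal complement of its cut space. Hence port and element currents $(\mathbf i,\mathbf J)$ are compatible with Kirchhoff's current law and the transformers if and only if
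$$
\mathbf i^T\mathbf v=\mathbf J^T\mathbf u\quad\text{for all }(\mathbf v,\mathbf u)\in\mathcal V. \tag{2.2}
$$
Let $\mathcal V_0\subseteq\mathcal V$ be the subspace arising from potentials for which every winding has zero voltage. It depends only on the graph, so it is spanned by rational vectors. If there are $k$ transformers, then $\dim(\mathcal V/\mathcal V_0)\le k$.

**Lemma 1.** *Consider an RLCT network with $n$ ports, and let $r$ be the dimension of $\{\mathbf v\mid(\mathbf v,\mathbf u)\in\mathcal V\text{ for some }\mathbf u\}$.*

1. *There exist $T\in\mathbb R^{n\times r}$ of rank $r$, vectors $\mathbf d_e$ spanning some $\mathbb R^m$, and $\mathbf t_e\in\mathbb R^r$, such that the driving-point behavior consists of the $(\mathbf i,\mathbf v)$ that extend to locally integrable solutions of*
$$
\begin{gathered}
\mathbf v=T\mathbf z,\qquad u_e=\mathbf d_e^T\mathbf x+\mathbf t_e^T\mathbf z,\qquad (u_e,J_e/g_e)\in\mathcal E_{\tau(e)},\\
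\sum_eJ_e\mathbf d_e=0,\qquad \sum_eJ_e\mathbf t_e=T^T\mathbf i .
\end{gathered}\tag{2.3}
$$

2. *The network has an admittance $Y$ if and only if $r=n$. In that case $Y$ is symmetric and positive-real, and we may take $T=I$. Let*
$$
M:=\sum_e y_e\mathbf d_e\mathbf d_e^T,\qquad G:=M^{-1}\sum_e y_e\mathbf d_e\mathbf t_e^T,
$$
*and let $U$ have rows $\mathbf t_e^T-\mathbf d_e^TG$. If $s\ne0$ is not a pole of $U$, then*
$$
\bar{\mathbf v}^TY(s)\mathbf v=\sum_ey_e(s)\,|(U(s)\mathbf v)_e|^2\qquad(\mathbf v\in\mathbb C^n). \tag{2.4}
$$
*If $s>0$ and $\mathbf v\in\mathbb R^n$, then*
$$
\mathbf v^TY(s)\mathbf v=\min\Big\{\sum_ey_e(s)u_e^2\ \Big|\ (\mathbf v,\mathbf u)\in\mathcal V\Big\}, \tag{2.5}
$$
*and the minimum is attained at $\mathbf u=U(s)\mathbf v$.*

**PROOF.** Take a basis of the subspace of $\mathcal V$ on which $\mathbf v=0$, and extend it to a basis of $\mathcal V$. The coordinates $(\mathbf x,\mathbf z)$ in this basis turn (2.2) into the last two equations in (2.3).

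If $P$ is nonsingular, then every smooth $\mathbf v$ occurs in the behavior, so $r=n$. Conversely, let $r=n$ and $T=I$. For $s\in\mathbb C_+$, the symmetric matrix $M(s)$ has positive definite real part and so is nonsingular. By (2.2) and (2.3), the solutions proportional to $e^{st}$ have amplitudes
$$
\mathbf x=-G\mathbf v,\quad \mathbf u=U\mathbf v,\quad J_e=y_eu_e,\quad \mathbf i=Y\mathbf v,\qquad\text{where }Y:=U^T\operatorname{diag}(y_e)U.
$$
Thus $PY=Q$, and the rank condition in (2.1) makes $P$ nonsingular. As $\mathcal V$ is real, we may test (2.2) against $(\bar{\mathbf v},\bar{\mathbf u})$. This gives (2.4), and hence positive-realness. Finally, $\sum J_e\mathbf d_e=0$ is the condition for the minimum in (2.5). ∎

## 3 Transformers in the realization of passive and reciprocal systems

Our starting point is the following theorem.

**Lemma 2** (Hughes, 2017c, passive and reciprocal behavior theorem, part 1). *For $\mathcal B$ as in (2.1), the following are equivalent.*

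1. *$\mathcal B$ is passive and reciprocal.*
2. *$(P,Q)$ is a positive-real pair and $PQ^T=QP^T$.*
3. *Some RLCT network has driving-point behavior $\mathcal B$.*

Here $(P,Q)$ is a *positive-real pair* (Hughes, 2017a) if:

- (a) $P(\lambda)Q(\bar\lambda)^T+Q(\lambda)P(\bar\lambda)^T\ge0$ on $\mathbb C_+$;
- (b) $[P\ \ {-Q}](\lambda)$ has rank $n$ on the closure of $\mathbb C_+$; and
- (c) $\mathbf p(\lambda)=0$ whenever $\mathbf p\in\mathbb R^n[s]$ and $\lambda\in\mathbb C$ satisfy $\mathbf p(s)^T(P(s)Q(-s)^T+Q(s)P(-s)^T)=0$ and $\mathbf p(\lambda)^T[P\ \ {-Q}](\lambda)=0$.

Conditions (b) and (c) are automatic for controllable behaviors. So a controllable behavior with a symmetric positive-real admittance or impedance is passive and reciprocal.

The second result that we use and extend is classical.

**Lemma 3** (Bott and Duffin, 1949). *Every non-zero scalar positive-real function is the admittance of a network of resistors, inductors and capacitors.*

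The realization behind Lemma 2 uses reactance extraction, which couples all the inductors and capacitors through a bank of transformers. The classical multiport procedures of McMillan (1952) and Tellegen (1953) introduce new transformers at each reduction of the degree; see Solgun and DiVincenzo (2015) for a recent account. In both approaches the number of transformers grows with the order. Later work has determined the least numbers of inductors and capacitors for a behavior (Hughes, 2018), and has described the behaviors of subclasses of RLCT networks (Hughes and Branford, 2021; Pates, 2022). We know of no earlier general bound on the number of transformers that depends on $n$ alone when $n\ge2$, even for transfer functions.

Lemma 3 does give such a bound for admittances of the form $\sum y_k\mathbf c_k\mathbf c_k^T$, with constant vectors $\mathbf c_k$ and scalar positive-real $y_k$. But this form is not always available. For example, it is impossible if $\operatorname{Re}Y(j\omega)$ has rank one and a column space that varies with $\omega$. It also gives no control over uncontrollable modes.

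Our proofs borrow several ideas.

- Lemma 10 is the differentiation formula for box splines (de Boor, Höllig and Riemenschneider, 1993). Its use to recover a linear function from arbitrary node potentials resembles the lifting argument of Godefroy and Kalton (2003).
- The lower bound in Theorem 4 is in the spirit of Dehn's (1903) theorem on dissected rectangles, in the electrical form of Brooks, Smith, Stone and Tutte (1940).
- The lower bound in Theorem 5 is a variant of the no-amplification property of resistor networks.
- Section 6 and Appendix A use three classical devices: splitting a real part into terms of rank one (see Newcomb, 1966), balanced networks for dominant matrices (see Slepian and Weinberg, 1958), and the link between ladder networks and orthogonal polynomials.

## 4 The transformer theorem

The first part of the theorem concerns the exact realization of a behavior.

**Theorem 4 (Transformer theorem, part 1).** *For $\mathcal B$ as in (2.1), the following are equivalent.*

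1. *$\mathcal B$ is passive and reciprocal.*
2. *$(P,Q)$ is a positive-real pair and $PQ^T=QP^T$.*
3. *$\mathcal B$ is the driving-point behavior of an RLCT network with at most $n$ transformers, each a single core with finitely many windings.*

*Moreover, for every $n\ge1$ there is a controllable, passive and reciprocal $\mathcal B$, with an admittance of McMillan degree two, that is not the driving-point behavior of any RLCT network with fewer than $n$ transformers.*

The second part concerns realization in the classical sense. Its case $n=1$ is the Bott–Duffin theorem, which is used in the proof.

**Theorem 5 (Transformer theorem, part 2).** *Let $\mathcal B$ in (2.1) be passive and reciprocal. Then there is an RLCT network with at most $n-1$ transformers whose driving-point behavior has the same controllable part as $\mathcal B$. In particular, every symmetric positive-real $n\times n$ matrix is the impedance of such a network, and the admittance of another.*

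*Moreover, there is a non-empty open set $\mathcal O$ of positive definite $n\times n$ matrices with the following property: an RLCT network whose admittance satisfies $Y(s)\in\mathcal O$ for some $s>0$ has at least $n-1$ transformers.*

The next result explains why we count cores. It implies that neither theorem has an analogue for two-winding transformers when $n\ge 2$.

**Proposition 6.** *For every $n\ge2$ and every positive integer $w$, there is a lossless symmetric positive-real $n\times n$ matrix that is not the admittance of any RLCT network with at most $w$ windings in total.*

**Remark 7.** If $\mathcal B$ has an admittance, then the network constructed for Theorem 4 has one transformer at each port. The network constructed for Theorem 5 has one at each port but the last. These networks may contain many more inductors and capacitors than the minimum found by Hughes (2018). The theorems give worst-case numbers of transformers, and do not determine the least number for each individual behavior.

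## 5 Proof of the transformer theorem, part 1

We call any finite system of equations of the form (2.3) a *model*, whether or not it comes from a network. Its *behavior* is the resulting set of $(\mathbf i,\mathbf v)$. We first pass to a model in which the $\mathbf d_e$ are integer vectors. We then realize that model on a finite part of the lattice $\mathbb Z^m$.

**Lemma 8.** *The behavior of a model depends only on $T$ and the three matrices*
$$
K_\tau:=\sum_{\tau(e)=\tau}g_e\begin{bmatrix}\mathbf d_e\\ \mathbf t_e\end{bmatrix}\begin{bmatrix}\mathbf d_e\\ \mathbf t_e\end{bmatrix}^T,\qquad\tau\in\{R,L,C\}.
$$

**PROOF.** Fix $\tau$. For the elements of this kind, let $A$ have rows $\sqrt{g_e}\,[\mathbf d_e^T\ \ \mathbf t_e^T]$, and let $\mathbf h$ have entries $J_e/\sqrt{g_e}$. The element laws say that $(A\operatorname{col}(\mathbf x,\mathbf z),\mathbf h)$ lies entrywise in $\mathcal E_\tau$. The contribution of these elements to the two sums in (2.3) is $A^T\mathbf h$.

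Suppose $\hat A^T\hat A=A^TA=K_\tau$. Put $O:=\hat AK_\tau^+A^T$, where $K_\tau^+$ is the pseudoinverse. Since $A$, $\hat A$ and $K_\tau$ have the same null space, $OA=\hat A$ and $\hat A^TO=A^T$. As $\mathcal E_\tau$ is a vector space, $\hat{\mathbf h}:=O\mathbf h$ satisfies the element laws for $\hat A$. It also makes the same contribution, since $\hat A^T\hat{\mathbf h}=A^T\mathbf h$. The roles of $A$ and $\hat A$ can be exchanged. ∎

**Lemma 9.** *For every model there is a model with the same $T$ and the same behavior in which every $\mathbf d_e$ lies in $\mathbb Z^m$.*

**PROOF.** Let $\mathcal U_\tau\subseteq\mathbb R^m$ be the span of the $\mathbf d_e$ with $\tau(e)=\tau$. We use the classification of triples of subspaces (the quiver $D_4$; see Etingof et al., 2011). It states that $\mathbb R^m$ is a direct sum of lines and planes such that:

- each of $\mathcal U_R,\mathcal U_L,\mathcal U_C$ is the sum of its intersections with the summands; and
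- the three subspaces meet each of the planes in three distinct lines.

In a suitable basis of a plane, three distinct lines are spanned by $(1,0)$, $(0,1)$ and $(1,1)$. A change of the coordinates $\mathbf x$ does not alter the behavior. So we may assume that each $\mathcal U_\tau$ is spanned by integer vectors.

Fix $\tau$. By completing the square, the quadratic form of $K_\tau$ can be written as
$$
(\mathbf x+S\mathbf z)^TK'(\mathbf x+S\mathbf z)+\mathbf z^TK''\mathbf z,
$$
where $K',K''\ge0$ and $K'$ has column space $\mathcal U_\tau$.

Let $\mathcal K$ be the cone of non-negative definite matrices with column space contained in $\mathcal U_\tau$. Then $K'$ lies in the relative interior of $\mathcal K$. The convex cone generated by the $\mathbf d\mathbf d^T$ with $\mathbf d\in\mathcal U_\tau\cap\mathbb Z^m$ is dense in $\mathcal K$. A convex set contains the relative interior of its closure. Hence $K'$ is a finite sum $\sum g_e\mathbf d_e\mathbf d_e^T$ with $g_e>0$ and integer $\mathbf d_e$.

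For these terms put $\mathbf t_e:=S^T\mathbf d_e$. Then write $K''$ as a sum of further terms $\mathbf t_e\mathbf t_e^T$, and for these put $\mathbf d_e:=0$ and $g_e:=1$. The new elements have the same $K_\tau$, so Lemma 8 applies. ∎

**Lemma 10.** *For any finite family of vectors $\mathbf d_e\in\mathbb Z^m$, there exist finitely supported functions $w_e:\mathbb Z^m\to[0,\infty)$ and $\mathbf F:\mathbb Z^m\to\mathbb R^m$ such that, for all $e$ and $\mathbf a$,*
$$
\sum_{\mathbf a'\in\mathbb Z^m}w_e(\mathbf a')=1\qquad\text{and}\qquad w_e(\mathbf a)-w_e(\mathbf a-\mathbf d_e)=\mathbf d_e^T\mathbf F(\mathbf a). \tag{5.1}
$$

**PROOF.** Choose a smooth, non-negative, compactly supported function $B$ on $\mathbb R^m$ whose integer translates sum to one. Define operators $A_e$ by
$$
(A_eh)(\mathbf a):=\int_0^1h(\mathbf a-\theta\mathbf d_e)\,d\theta .
$$
They commute, and they preserve the listed properties of $B$. They also satisfy
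$$
\mathbf d_e^T\nabla(A_eh)(\mathbf a)=h(\mathbf a)-h(\mathbf a-\mathbf d_e).
$$
Now let $w_e$ and $\mathbf F$ be the restrictions to $\mathbb Z^m$ of $\big(\prod_{e'\ne e}A_{e'}\big)B$ and $\nabla\big(\prod_{e'}A_{e'}\big)B$. ∎

**Lemma 11.** *Given an RLCT network, let $r$ be as in Lemma 1. Then there is an RLCT network with $r$ transformers and the same driving-point behavior.*

**PROOF.** By Lemmas 1 and 9, the behavior is that of a model (2.3) with integer $\mathbf d_e$. Take $w_e$ and $\mathbf F$ from Lemma 10.

We build a network with $r$ transformers, whose signals $\epsilon$ form the vector $\mathbf z$. Port $k$ is placed across a series connection of windings, with $T_{kl}$ turns on transformer $l$. Thus $\mathbf v=T\mathbf z$.

For each pair $(e,\mathbf a)$ with $w_e(\mathbf a)>0$, we join a node labelled $\mathbf a+\mathbf d_e$ to a node labelled $\mathbf a$ by a branch. The branch contains an element of kind $\tau(e)$ and weight $g_ew_e(\mathbf a)$. This element is in series with a winding of $-(\mathbf t_e)_l$ turns on each transformer $l$.

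Let $\phi_{\mathbf a}$ be the potential of node $\mathbf a$, and let $u_{e,\mathbf a}$ and $J_{e,\mathbf a}$ be the element voltages and currents. We set these to zero for nodes and branches that are absent. Besides $\mathbf v=T\mathbf z$, the network equations are
$$
u_{e,\mathbf a}=\phi_{\mathbf a+\mathbf d_e}-\phi_{\mathbf a}+\mathbf t_e^T\mathbf z,\qquad \big(w_e(\mathbf a)u_{e,\mathbf a},\,J_{e,\mathbf a}/g_e\big)\in\mathcal E_{\tau(e)}\qquad\text{if }w_e(\mathbf a)>0, \tag{5.2}
$$
$$
\sum_e(J_{e,\mathbf a-\mathbf d_e}-J_{e,\mathbf a})=0\ \text{ for all }\mathbf a,\qquad\sum_{e,\mathbf a}J_{e,\mathbf a}\mathbf t_e=T^T\mathbf i. \tag{5.3}
$$

Given a solution of (2.3), put $\phi_{\mathbf a}:=\mathbf a^T\mathbf x$ at each node, and put $u_{e,\mathbf a}:=u_e$ and $J_{e,\mathbf a}:=w_e(\mathbf a)J_e$ in each branch. Then (5.2) holds. By (5.1), the first sum in (5.3) equals $-\mathbf F(\mathbf a)^T\sum_eJ_e\mathbf d_e=0$, and the second equals $\sum_eJ_e\mathbf t_e=T^T\mathbf i$.

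Conversely, given a solution of (5.2)–(5.3), put
$$
\mathbf x:=-\sum_{\mathbf a}\phi_{\mathbf a}\mathbf F(\mathbf a),\qquad u_e:=\sum_{\mathbf a}w_e(\mathbf a)u_{e,\mathbf a},\qquad J_e:=\sum_{\mathbf a}J_{e,\mathbf a}.
$$
Summing the element laws in (5.2) over $\mathbf a$ gives $(u_e,J_e/g_e)\in\mathcal E_{\tau(e)}$. By (5.1),
$$
u_e=\sum_{\mathbf a}\phi_{\mathbf a}\big(w_e(\mathbf a-\mathbf d_e)-w_e(\mathbf a)\big)+\mathbf t_e^T\mathbf z=\mathbf d_e^T\mathbf x+\mathbf t_e^T\mathbf z .
$$
Multiplying the first equation in (5.3) by $\mathbf a$ and summing over $\mathbf a$ gives $\sum_eJ_e\mathbf d_e=0$. The second equation in (5.3) gives $\sum_eJ_e\mathbf t_e=T^T\mathbf i$. So (2.3) holds.

Both constructions use finite linear combinations with constant coefficients. They therefore preserve local integrability, and they leave $(\mathbf i,\mathbf v)$ unchanged. ∎

**PROOF OF THEOREM 4.** The equivalence of conditions 1–3 follows from Lemmas 2 and 11, since $r\le n$.

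For the last assertion, let $\kappa:=2^{1/(2n)}$, and let
$$
\mathbf b:=\operatorname{col}(1,\kappa^2,\dots,\kappa^{2n-2}),\qquad p(s):=s^2+(\kappa-1)s+\kappa,\qquad q(s):=\kappa s^2+(\kappa-1)s+1 .
$$
The roots of $p$ lie in the open left half-plane, and
$$
\operatorname{Re}\big(q(j\omega)p(-j\omega)\big)=\kappa(1-\omega^2)^2 .
$$
So $q/p$ is positive-real, and its real part vanishes at $s=j$. Also $q-p=(\kappa-1)(s^2-1)$ and $p(\pm1)\ne0$, so $p$ and $q$ are coprime. Define
$$
\mathcal B:=\{(\mathbf i,\mathbf v)\mid \mathbf i=\mathbf b\,\iota\ \text{ and }\ p(\tfrac d{dt})\iota=q(\tfrac d{dt})\mathbf b^T\mathbf v\ \text{ for some scalar }\iota\}. \tag{5.4}
$$
This has the form (2.1), with $P=\operatorname{col}(C,\ p\,\mathbf b^T/\mathbf b^T\mathbf b)$ and $Q=\operatorname{col}(0,\ q\,\mathbf b^T)$, where the rows of $C$ form a basis of $\mathbf b^\perp$. It is controllable, and its admittance is $Y=(q/p)\mathbf b\mathbf b^T$. Hence it is passive and reciprocal.

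Suppose that $\mathcal B$ is the driving-point behavior of a network with $k$ transformers, and use the notation of Lemma 1. We show in three steps that $k\ge n$.

**Step (i): $pU$ is a polynomial matrix.** Let $\lambda\in\mathbb C$ and $\mathbf h\in\mathbb R^m$. With residues taken at $s=\lambda$, put $\mathbf v=\mathbf z=0$ and
$$
\mathbf x(t):=\operatorname{Res}\big(M^{-1}\mathbf h\,e^{st}\big),\quad J_e(t):=\operatorname{Res}\big(y_e\mathbf d_e^TM^{-1}\mathbf h\,e^{st}\big),\quad \mathbf i(t):=\operatorname{Res}\big(G^T\mathbf h\,e^{st}\big).
$$
The real and imaginary parts of these functions solve (2.3). By (5.4), $p(\frac d{dt})\mathbf i=0$. In other words, $\operatorname{Res}(pG^T\mathbf h\,e^{st})=0$ for all $t$, so $pG^T\mathbf h$ has no pole at $\lambda$. Since $\lambda$ and $\mathbf h$ are arbitrary, $pG$ and $pU$ are polynomial.

**Step (ii): the coefficients of $pU$.** For $\mathbf c\in\mathbb R^n$, let $\hat{\mathbf u}:=pU\mathbf c$ and $\hat J_e:=y_e\hat u_e$. For $s>0$, (2.4) gives
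$$
\sum_ey_e(s)\hat u_e(s)^2=p(s)q(s)(\mathbf b^T\mathbf c)^2,
$$
and every term on the left is non-negative. Letting $s\to\infty$ shows that $\deg\hat u_e\le2$ for all elements, and $\deg\hat u_e\le1$ for capacitors. Letting $s\to0$ shows that $\hat u_e(0)=0$ for inductors. The real part of (2.4) at $s=j$ shows that $\hat u_e(j)=0$ for resistors, so for these $\hat u_e$ is a constant multiple of $s^2+1$.

Thus $\hat{\mathbf u}$ and $\hat{\mathbf J}$ are polynomial vectors of degree at most two. Denote their coefficients of $s^l$ by $\hat{\mathbf u}_l$ and $\hat{\mathbf J}_l$. Then:

- $\hat{\mathbf u}_0$ and $\hat{\mathbf J}_2$ vanish on the inductors;
- $\hat{\mathbf u}_2$ and $\hat{\mathbf J}_0$ vanish on the capacitors; and
- $\hat{\mathbf u}_0=\hat{\mathbf u}_2$ and $\hat{\mathbf J}_0=\hat{\mathbf J}_2$ on the resistors.

For $s>0$ we have $(p(s)\mathbf c,\hat{\mathbf u}(s))\in\mathcal V$, and the currents $(q(s)\mathbf b\mathbf b^T\mathbf c,\hat{\mathbf J}(s))$ satisfy (2.2). Comparing coefficients shows that $(\kappa\mathbf c,\hat{\mathbf u}_0)$ and $(\mathbf c,\hat{\mathbf u}_2)$ lie in $\mathcal V$. If $\mathbf b^T\mathbf c=1$, it also shows that
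$$
\mathbf b^T\mathbf v=\hat{\mathbf J}_0^T\mathbf u\quad\text{and}\quad\kappa\,\mathbf b^T\mathbf v=\hat{\mathbf J}_2^T\mathbf u\qquad\text{for all }(\mathbf v,\mathbf u)\in\mathcal V. \tag{5.5}
$$

**Step (iii): a dimension count.** Let $\mathcal S$ be the space of pairs $((\mathbf v,\mathbf u),(\mathbf v',\mathbf u'))\in\mathcal V\times\mathcal V$ such that $\mathbf u$ vanishes on the inductors, $\mathbf u'$ vanishes on the capacitors, and $\mathbf u=\mathbf u'$ on the resistors. We claim that the projection of $\mathcal S$ onto $(\mathbf v,\mathbf v')$ is the hyperplane
$$
\mathcal H:=\{(\mathbf v,\mathbf v')\in\mathbb R^{2n}\mid\mathbf b^T\mathbf v=\kappa\,\mathbf b^T\mathbf v'\}.
$$
For a pair in $\mathcal S$, only the resistors contribute to $\hat{\mathbf J}_0^T\mathbf u$ and $\hat{\mathbf J}_2^T\mathbf u'$, and their contributions agree. So the projection lies in $\mathcal H$, by (5.5). By step (ii), the projection contains $(\kappa\mathbf c,\mathbf c)$ for every $\mathbf c$. It also contains $(\mathbf c,0)$ whenever $\mathbf b^T\mathbf c=0$, because (2.5) then shows that the port voltage $\mathbf c$ occurs in $\mathcal V$ with $\mathbf u=0$. These vectors span $\mathcal H$, which proves the claim.

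The subspace $\mathcal S_0:=\mathcal S\cap(\mathcal V_0\times\mathcal V_0)$ has codimension at most $2k$ in $\mathcal S$, and it is spanned by rational vectors. The numbers $1,\kappa,\dots,\kappa^{2n-1}$ are linearly independent over $\mathbb Q$, so $\mathcal H$ contains no non-zero rational vector. Hence $\mathcal S_0$ projects to zero. It follows that $2n-1=\dim\mathcal H\le2k$, and so $k\ge n$. ∎

## 6 Proof of the transformer theorem, part 2

In this section we describe admittances by minimum principles such as (2.5). We write $\tilde{\mathbf v}:=\operatorname{col}(v_1,\dots,v_{n-1})$.

**Definition 12.** $\mathcal Y_n$ is the set of symmetric real-rational $n\times n$ matrices $Y$ that have a representation
$$
\mathbf v^TY(s)\mathbf v=\min_{\mathbf x\in\mathbb R^m}\sum_e y_e(s)\big(\alpha_e-\beta_e+\mathbf t_e^T\tilde{\mathbf v}\big)^2\qquad(s>0,\ \mathbf v\in\mathbb R^n). \tag{6.1}
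$$
Here the sum is finite, each $y_e$ is a scalar positive-real function, and $\mathbf t_e\in\mathbb R^{n-1}$. The symbols $\alpha_e$ and $\beta_e$ are taken from the list $0,\pm x_1,\dots,\pm x_m,\pm v_n$.

**Lemma 13.** *Every $Y\in\mathcal Y_n$ is the admittance of an RLCT network with $n-1$ transformers.*

**PROOF.** For $k<n$, place port $k$ across a winding of one turn on transformer $k$. Introduce a node for each symbol in the list, and place port $n$ between the nodes $v_n$ and $-v_n$.

For each $e$ with $y_e\ne0$, insert one branch from $\alpha_e$ to $\beta_e$ and another from $-\beta_e$ to $-\alpha_e$. Each contains a network of admittance $2y_e$, given by Lemma 3. This is in series with windings that add $\frac12\mathbf t_e^T\tilde{\mathbf v}$ to the voltage across it.

The port voltages are unconstrained, so (2.5) applies. First minimize over the internal nodes of the Bott–Duffin networks. There remains
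$$
\sum_e2y_e(s)\Big[\big(\phi(\alpha_e)-\phi(\beta_e)+\tfrac12\mathbf t_e^T\tilde{\mathbf v}\big)^2+\big(\phi(-\beta_e)-\phi(-\alpha_e)+\tfrac12\mathbf t_e^T\tilde{\mathbf v}\big)^2\Big],
$$
to be minimized over potentials $\phi$ with $\phi(\pm v_n)=\pm v_n/2$. This function is convex in $\phi$. Both it and the constraint are invariant when $\phi(\alpha)$ is replaced by $-\phi(-\alpha)$ for every symbol $\alpha$. The minimum is therefore attained at potentials of the form $\phi(0)=0$, $\phi(\pm x_k)=\pm x_k/2$. For these the expression is the sum in (6.1). ∎

It remains to show that $\mathcal Y_n$ contains every symmetric positive-real matrix. The following properties are immediate from (6.1).

- **(Y1)** $\mathcal Y_n$ is closed under addition and under the substitution $s\mapsto1/s$.
- **(Y2)** If $y$ is scalar positive-real and $\mathbf c\in\mathbb R^n$, then $y\,\mathbf c\mathbf c^T\in\mathcal Y_n$. (If $c_n\neq0$, absorb $c_n^2$ into $y$.)
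- **(Y3)** If $Y\in\mathcal Y_{n-1}$, then $\operatorname{diag}(Y,0)\in\mathcal Y_n$.
- **(Y4)** If $Y_1\in\mathcal Y_n$ and $L>0$, then $\mathcal Y_n$ contains the matrix $Y$ obtained by adding a series inductor at port $n$:
$$
\mathbf v^TY(s)\mathbf v=\min_{x\in\mathbb R}\Big[\frac{(v_n-x)^2}{Ls}+\operatorname{col}(\tilde{\mathbf v},x)^TY_1(s)\operatorname{col}(\tilde{\mathbf v},x)\Big].
$$

For a real-rational function or matrix $\Phi$ that is bounded on $[0,\infty)$, let
$$
\mathcal P[\Phi](s):=\frac1\pi\int_0^\infty\frac{s}{s^2+\xi}\,\Phi(\xi)\,\frac{d\xi}{\sqrt\xi}\qquad(s\in\mathbb C_+).
$$
By partial fractions and Poisson's formula, $\mathcal P[\Phi]$ is real-rational. It is the unique such function that has no poles in the closed right half-plane or at infinity and has entrywise real part $\Phi(\omega^2)$ at $s=j\omega$. If $\Phi$ is symmetric and non-negative definite on $[0,\infty)$, then $\mathcal P[\Phi]$ is symmetric and positive-real. Replacing $\xi$ by $1/\xi$ in $\Phi$ replaces $s$ by $1/s$ in $\mathcal P[\Phi]$.

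The main step is the next lemma, which is proved in Appendix A.

**Lemma 14.** *Let $\Phi$ be a symmetric real-rational $n\times n$ matrix of normal rank one that is bounded and non-negative definite on $[0,\infty)$. If $\Phi_{nn}(0)>0$ and $\Phi_{nn}(\infty)>0$, then $\mathcal P[\Phi]\in\mathcal Y_n$.*

**Lemma 15.** *Every symmetric positive-real $n\times n$ matrix $Y$ belongs to $\mathcal Y_n$.*

**PROOF.** We use induction on $n$ and, for fixed $n$, on the McMillan degree. The case $n=1$ follows from (Y2). For $n\ge2$, write
$$
Y=\begin{bmatrix}Y_{11}&\mathbf y\\ \mathbf y^T&\eta\end{bmatrix},\qquad\eta\text{ scalar}.
$$
If $\eta=0$, then $\mathbf y=0$ and (Y3) applies. So let $\eta\ne0$.

**Case (i): $Y$ has a pole on the imaginary axis or at infinity.** Then $Y=yK+Y_1$, where $K\ge0$ is real, $y$ is $s$, $1/s$ or $s/(s^2+\omega_0^2)$, and $Y_1$ is symmetric and positive-real of lower degree. The claim follows from (Y1), (Y2) and the induction hypothesis.

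**Case (ii): $Y$ has no such pole, and $\eta(0)\eta(\infty)=0$.** By (Y1), we may assume that $\eta(\infty)=0$. Then $1/\eta=Ls+\zeta$, with $L>0$ and $\zeta$ proper. Put $S:=Y_{11}-\mathbf y\mathbf y^T/\eta$ and $\mathbf k:=\mathbf y/\eta$, so that
$$
\mathbf v^TY\mathbf v=\tilde{\mathbf v}^TS\tilde{\mathbf v}+\frac{(v_n+\mathbf k^T\tilde{\mathbf v})^2}{Ls+\zeta}. \tag{6.2}
$$
Exchanging the roles of $i_n$ and $v_n$ gives the hybrid matrix
$$
H=\begin{bmatrix}S&\mathbf k\\-\mathbf k^T&Ls+\zeta\end{bmatrix},
$$
which is positive-real and has the same degree as $Y$. Its residue at infinity is symmetric, and so is block diagonal. Hence $H_1:=H-\operatorname{diag}(0,Ls)$ is positive-real and has lower degree.

If $\zeta\ne0$, we exchange $i_n$ and $v_n$ in $H_1$. This gives a symmetric positive-real $Y_1$ of lower degree than $Y$, whose quadratic form is (6.2) with $Ls$ deleted. Then $Y_1\in\mathcal Y_n$ by induction, and $Y\in\mathcal Y_n$ by (Y4).

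If $\zeta=0$, then the last diagonal entry of $H_1(\lambda)+H_1(\bar\lambda)^T\ge0$ vanishes. So $\mathbf k(\lambda)$ is real throughout $\mathbb C_+$, and $\mathbf k$ is constant. As $S$ is symmetric and positive-real, the claim follows from (6.2) and (Y1)–(Y3).

**Case (iii): $Y$ has no such pole, and $\eta(0),\eta(\infty)>0$.** Now $Y=\mathcal P[\Phi]$, where $\Phi(\omega^2)=\operatorname{Re}Y(j\omega)\ge0$. Let $\Phi_1$ have entries $\Phi_{kn}\Phi_{nl}/\Phi_{nn}$. Then
$$
\Phi=\Phi_1+\operatorname{diag}(\Phi_2,0),
$$
where $\Phi_2$ is a Schur complement of $\Phi$. Both terms are non-negative definite on $[0,\infty)$, and hence both are bounded there. Lemma 14 gives $\mathcal P[\Phi_1]\in\mathcal Y_n$, and the induction hypothesis gives $\mathcal P[\Phi_2]\in\mathcal Y_{n-1}$. The claim follows from (Y1) and (Y3). ∎

**PROOF OF THEOREM 5.** Realize $\mathcal B$ by Lemma 2, and let $r$ be as in Lemma 1. If $r<n$, then Lemma 11 realizes $\mathcal B$ itself with at most $n-1$ transformers. If $r=n$, then $\mathcal B$ has a symmetric positive-real admittance, and Lemmas 13 and 15 realize this admittance with $n-1$ transformers. The statement about matrices follows by taking $\mathcal B$ to be the controllable behavior with the given impedance or admittance.

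For the lower bound, let $\mathbf b:=\operatorname{col}(1,2,\dots,2^{n-1})$. Let $\mathcal O$ be the set of $Y_0>0$ such that
$$
|\mathbf v^T(Y_0-\mathbf b\mathbf b^T)\mathbf v|<\frac1{4n^2}\quad\text{whenever }\max_k|v_k|\le1 .
$$
This set is open, and it contains $\mathbf b\mathbf b^T+\varepsilon I$ for small $\varepsilon>0$.

Suppose that a network with at most $n-2$ transformers has $Y(s)\in\mathcal O$ for some $s>0$. Since $\dim(\mathcal V/\mathcal V_0)\le n-2$, there is a $\mathbf v$ with
$$
\mathbf b^T\mathbf v=0,\qquad \max_k|v_k|=1,\qquad(\mathbf v,\mathbf u)\in\mathcal V_0\ \text{ for }\mathbf u:=U(s)\mathbf v .
$$
Then $\sum y_e(s)u_e^2=\mathbf v^TY(s)\mathbf v<1/(4n^2)$.

Choose potentials that produce $(\mathbf v,\mathbf u)$ with zero winding voltages. The two terminals of some port differ in potential by one, and there are at most $2n$ port terminals. So between these two potentials there is an interval of length $\gamma\ge1/(2n-1)$ whose interior contains the potential of no port terminal. Replace each node potential by the nearest point of this closed interval, and divide by $\gamma$.

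The result is a vector $(\mathbf v',\mathbf u')\in\mathcal V_0$ with $0\ne\mathbf v'\in\{0,\pm1\}^n$ and $|u'_e|\le(2n-1)|u_e|$. By (2.5),
$$
\mathbf v'^TY(s)\mathbf v'<\frac{(2n-1)^2}{4n^2}.
$$
But $|\mathbf b^T\mathbf v'|\ge1$, so the definition of $\mathcal O$ gives $\mathbf v'^TY(s)\mathbf v'>1-1/(4n^2)$. This is a contradiction. ∎

**PROOF OF PROPOSITION 6.** Consider a network with admittance $Y$ and at most $w$ windings. At most $2n+2w$ nodes meet a port or a winding. For $s>0$, eliminate the other nodes from (2.5) by star–mesh transformations. The resulting graph does not depend on $s$, so
$$
\mathbf v^TY(s)\mathbf v=\min_{\mathbf x\in\mathbb R^m}\sum_e\gamma_e(s)(\mathbf d_e^T\mathbf x+\mathbf t_e^T\mathbf v)^2 .
$$
Here there are at most $E:=\binom{2n+2w}2$ terms, $\gamma_e(s)>0$, and $\mathbf d_e,\mathbf t_e$ are constant. We may assume that the $\mathbf d_e$ span $\mathbb R^m$.

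The minimum is a ratio of Gram determinants. By the Cauchy–Binet formula, it equals
$$
\frac{\sum_{|I|=m+1}\big(\prod_{e\in I}\gamma_e(s)\big)\det\big([\mathbf d_e^T\ \ \mathbf t_e^T\mathbf v]_{e\in I}\big)^2}{\det\big(\sum_e\gamma_e(s)\mathbf d_e\mathbf d_e^T\big)} .
$$
Each determinant in the numerator is a linear function of $\mathbf v$ that does not depend on $s$. Hence there is a fixed set of at most $2^E$ unit vectors $\mathbf a$ such that, for every $s>0$, $Y(s)$ is a non-negative combination of the matrices $\mathbf a\mathbf a^T$.

Now take $2^E+1$ pairwise non-parallel unit vectors $\mathbf b_l\in\mathbb R^n$. Choose $\varepsilon>0$ so that no unit vector $\mathbf a$ satisfies $(\mathbf a^T\mathbf b_l)^2>1-\varepsilon$ for two values of $l$. Let
$$
Y(s):=\sum_l\frac{2\Omega^ls}{s^2+\Omega^{2l}}\,\mathbf b_l\mathbf b_l^T .
$$
As $\Omega\to\infty$, $Y(\Omega^l)\to\mathbf b_l\mathbf b_l^T$. So, for large $\Omega$ and every $l$,
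$$
\mathbf b_l^TY(\Omega^l)\mathbf b_l>(1-\varepsilon)\operatorname{trace}Y(\Omega^l).
$$
If this $Y$ had a realization with at most $w$ windings, then for each $l$ one of the vectors $\mathbf a$ would satisfy $(\mathbf a^T\mathbf b_l)^2>1-\varepsilon$. This requires $2^E+1$ different vectors $\mathbf a$, a contradiction. ∎

## 7 Examples

We first illustrate Lemma 11. Consider a model with $m=2$ and four elements, where
$$
\mathbf d_1=(1,0),\qquad\mathbf d_2=(0,1),\qquad\mathbf d_3=(1,1),\qquad\mathbf d_4=(1,-2).
$$
The kinds, the weights and the vectors $\mathbf t_e$ are arbitrary. When $\mathbf z=0$, the voltages satisfy $u_3=u_1+u_2$ and $u_4=u_1-2u_2$. Wiring the four elements together cannot produce these constraints.

Represent a function $w$ on $\mathbb Z^2$ by $\sum w(\mathbf a)\xi_1^{a_1}\xi_2^{a_2}$, and take
$$
\begin{aligned}
w_1&=\tfrac16(2+\xi_1+\xi_2^2+2\xi_1\xi_2^2), & w_2&=\tfrac16(1+\xi_1+\xi_1^2)(1+\xi_2),\\
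w_3&=\tfrac12(1+\xi_1\xi_2), & w_4&=\tfrac12(1+\xi_1)\xi_2^2 .
\end{aligned}
$$
With $F_1:=(1-\xi_1)w_1$ and $F_2:=(1-\xi_2)w_2$, we find that
$$
F_1+F_2=(1-\xi_1\xi_2)w_3,\qquad F_1-2F_2=(1-\xi_1\xi_2^{-2})w_4 .
$$
So (5.1) holds. The resulting network has fourteen elements on the lattice points $\{0,1,2\}^2$. Its only transformers are those that carry $\mathbf z$, and it has exactly the behavior of the model.

Our second example shows the difference between the two parts of the transformer theorem. Take (5.4) with $n=2$, so $\kappa=2^{1/4}$, $\mathbf b=\operatorname{col}(1,\sqrt2)$ and
$$
\mathbf v^TY\mathbf v=\frac{2q}{p}\Big(v_2+\frac{v_1}{\sqrt2}\Big)^2 .
$$
Place port 1 across a winding of one turn. Across port 2, place a winding of $-1/\sqrt2$ turns on the same core, in series with a Bott–Duffin network of admittance $2q/p$. This network has admittance $Y$ and one transformer. By the proof of Theorem 4, every network with this admittance and one transformer has an uncontrollable driving-point behavior. With two transformers, the controllable behavior (5.4) can be realized exactly.

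## 8 Conclusions

We have determined the worst-case number of single-core, multi-winding transformers in the synthesis of passive and reciprocal $n$-ports. It is $n$ if the whole driving-point behavior is prescribed, and $n-1$ if only the controllable part is prescribed. Neither number depends on the order of the system, whereas for $n\ge2$ the number of windings must. We have not determined how many additional elements these savings in transformers require.

## Appendix A The transformer theorem, supplementary lemmas

This appendix proves Lemma 14. We split $\Phi$ into parts that are concentrated in narrow frequency bands. Each part is then realized by inductors, a diagonally dominant capacitance matrix, and one scalar positive-real load.

Let $\Phi$ be as in Lemma 14. The functions $\Phi_{kn}/\Phi_{nn}$ are finite at $0$ and at $\infty$. Write them as $f_k/f_n$, where $f_n$ is their least common denominator, scaled so that $f_n(0)=1$. With $\mathbf f:=\operatorname{col}(f_1,\dots,f_n)$ and $N:=1+\deg f_n$, we have
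$$
\Phi=\psi\,\mathbf f\mathbf f^T,\qquad\deg f_k\le N-1 .
$$
The $f_k$ have no common zero, and $\psi=\operatorname{trace}\Phi/\mathbf f^T\mathbf f$. So $\psi(0)>0$, and $0\le\psi(\xi)\le c\,(1+\xi)^{2-2N}$ on $[0,\infty)$ for some constant $c$.

A *window* is a continuous function $\chi:[0,\infty)\to[0,1]$, not identically zero, with $\chi(\xi)=O(\xi^{-3})$ at infinity. It defines the measure
$$
d\mu:=\pi^{-1}\chi(\xi)\psi(\xi)\xi^{-1/2}d\xi,
$$
whose moments of orders $0,\dots,2N$ are finite.

Let $\Pi_k$ denote the real polynomials of degree at most $k$. Apply the Gram–Schmidt process in $L^2(\mu)$ to $f_n,\xi,\xi^2,\dots,\xi^N$. This gives an orthonormal basis $\varphi_0,\dots,\varphi_N$ of $\Pi_N$, in which $\varphi_0=f_n/\|f_n\|$ and $\varphi_0,\dots,\varphi_{N-1}$ span $\Pi_{N-1}$. Put
$$
\lambda_k(w):=\int w\varphi_k\,d\mu,\qquad\sigma_k(w):=\sum_{l<k}\varphi_l(0)\lambda_l(w),\qquad\mathcal C(w):=\int\frac{w^2}{\xi}\,d\mu .
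$$
A quadratic form is *dominant* in given coordinates if its matrix satisfies $C_{kk}>\sum_{l\ne k}|C_{kl}|$ for all $k$. We distinguish two types of window, each with an associated space $W$.

- **Type I.** $\chi(\xi)=O(\xi)$ at zero, and $\mathcal C$ is dominant on $W:=\Pi_N$ in the coordinates $\lambda_0,\dots,\lambda_N$.
- **Type II.** $\varphi_k(0)\ne0$ for all $k$, and $\mathcal C$ is dominant on $W:=\xi\Pi_{N-1}$ in the coordinates $\sigma_1,\dots,\sigma_N$.

In type II, we have $\sigma_0=0$ and $\sigma_{N+1}(w)=w(0)=0$ on $W$. So
$$
\lambda_k=(\sigma_{k+1}-\sigma_k)/\varphi_k(0)\qquad(0\le k\le N), \tag{A.1}
$$
and $\sigma_1,\dots,\sigma_N$ are indeed coordinates on $W$. In both types, the non-vanishing and dominance conditions are open conditions on finitely many moments of $\mu$ and on the coefficients of $f_n$. The moments involved have orders $0,\dots,2N$, together with order $-1$ in type I.

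**Lemma A.1.** *If $\chi$ is a rational window of type I or II, then $\mathcal P[\chi\Phi]\in\mathcal Y_n$.*

**PROOF.** Let $s>0$ and $\mathbf v\in\mathbb R^n$, and put $h:=\mathbf f^T\mathbf v\in\Pi_{N-1}$. Pointwise minimization gives
$$
\mathbf v^T\mathcal P[\chi\Phi](s)\mathbf v=\int\frac{s\,h^2}{s^2+\xi}\,d\mu=\min_{u}\Big[s\,\mathcal C(u)+\frac1s\int(u-h)^2d\mu\Big].
$$
Here $u$ ranges over $L^2((1+1/\xi)\mu)$, and the minimizer is $\xi h/(s^2+\xi)$.

This space is the direct sum of $W$ and
$$
\mathcal R:=\Big\{\rho\ \Big|\ \int\frac{\rho w}{\xi}\,d\mu=0\text{ for all }w\in W\Big\}.
$$
In both types $\xi\Pi_{N-1}\subseteq W$, so $\mathcal R$ is orthogonal to $\Pi_{N-1}$ in $L^2(\mu)$. Write $u=w+\rho$, expand $w-h$ in the $\varphi_k$, and minimize over $\rho$. We obtain
$$
\mathbf v^T\mathcal P[\chi\Phi](s)\mathbf v=\min_{w\in W}\Big[s\,\mathcal C(w)+\frac1s\sum_{k<N}\big(\lambda_k(w)-\lambda_k(h)\big)^2+y_*(s)\lambda_N(w)^2\Big], \tag{A.2}
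$$
where
$$
y_*(s):=\min_{\rho\in\mathcal R}\Big[s\,\mathcal C(\rho)+\frac1s\int(\varphi_N+\rho)^2d\mu\Big]. \tag{A.3}
$$

We next show that $y_*$ is rational and positive-real. For $s\in\mathbb C_+$, define $w_s$ in the complexification of $W$ by
$$
\int\frac{s}{s^2+\xi}\,\frac{w_sw}{\xi}\,d\mu=\int\frac{\varphi_Nw}{s^2+\xi}\,d\mu\qquad\text{for all }w\in W. \tag{A.4}
$$
Since $\operatorname{Re}(s/(s^2+\xi))>0$, the matrix of this system in a real basis of $W$ is symmetric with positive definite real part. So $w_s$ exists and is unique. Every coefficient of the system has the form $\mathcal P[\Psi](s)$ or $\mathcal P[\Psi](s)/s$ with $\Psi$ bounded and rational. So $w_s$ is real-rational in $s$.

Put $\rho_s:=(sw_s-\xi\varphi_N)/(s^2+\xi)$. By (A.4), $\rho_s$ lies in the complexification of $\mathcal R$. It also satisfies
$$
\frac{s\rho_s}{\xi}+\frac{\varphi_N+\rho_s}{s}=\frac{w_s}{\xi}. \tag{A.5}
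$$
The right-hand side integrates to zero against every member of $\mathcal R$. So, for $s>0$, $\rho_s$ is the minimizer in (A.3). For any $s\in\mathbb C_+$, integrating (A.5) against $\bar\rho_s$ gives
$$
s\int\frac{|\rho_s|^2}{\xi}\,d\mu+\frac1s\int|\varphi_N+\rho_s|^2d\mu=\frac1s\int\varphi_N(\varphi_N+\rho_s)\,d\mu=\int\frac{\varphi_N(s\varphi_N+w_s)}{s^2+\xi}\,d\mu .
$$
The last expression is real-rational and analytic in $\mathbb C_+$. The first has non-negative real part, and it equals $y_*(s)$ for $s>0$. So $y_*$ is positive-real.

It remains to put (A.2) in the form (6.1). Up to linear functions of $\tilde{\mathbf v}$, we have $\lambda_0(h)=\|f_n\|v_n$ and $\lambda_k(h)=0$ for $k\ge1$.

In type I, take the variables $x_{k+1}:=\lambda_k(w)/\|f_n\|$. Then
$$
\lambda_0(w)-\|f_n\|v_n=\|f_n\|(x_1-v_n),
$$
and every other $\lambda_k(w)$ is a multiple of a single variable.

In type II, take $x_k:=\sigma_k(w)$. Since $\varphi_0(0)=1/\|f_n\|$, the same displayed identity holds. By (A.1), every other $\lambda_k(w)$ is a multiple of $x_{k+1}-x_k$ or of $x_N$.

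In both types, the second and third terms in (A.2) therefore have the required form. So does the first, because dominance gives
$$
\mathcal C=\sum_{k<l}|C_{kl}|\big(x_k+\operatorname{sign}(C_{kl})x_l\big)^2+\sum_k\Big(C_{kk}-\sum_{l\ne k}|C_{kl}|\Big)x_k^2
$$
with non-negative coefficients. ∎

**Lemma A.2.** *Let $\delta:=1/(N+2)$.*

1. *Every window supported in an interval $[\xi_0,(1+\delta)\xi_0]$ with $\xi_0>0$ is of type I.*
2. *Let $\chi_1$ be a window that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Then $\chi_1(\xi/\varepsilon)$ is of type II for all sufficiently small $\varepsilon>0$.*

**PROOF.** In the first case, $|\xi_0/\xi-1|\le\delta$ on the support of $\mu$. The matrix of $\xi_0\mathcal C$ has entries $\int(\xi_0/\xi)\varphi_k\varphi_l\,d\mu$. By the Cauchy–Schwarz inequality, each differs from the corresponding entry of the identity by at most $\delta$. Since $1-\delta>N\delta$, the form is dominant.

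In the second case, note that $\sigma_k(w)$ is the value at zero of the orthogonal projection of $w$ onto the span of $f_n,\xi,\dots,\xi^{k-1}$. So the type II conditions are unaffected by rescaling $\xi$, or by multiplying $\mu$ by a positive constant. We may therefore replace $\mu$ and $f_n$ by
$$
\chi_1(\xi)\frac{\psi(\varepsilon\xi)}{\psi(0)}\,\xi^{-1/2}d\xi\qquad\text{and}\qquad f_n(\varepsilon\xi).
$$
As $\varepsilon\to0$, these converge to $\chi_1\xi^{-1/2}d\xi$ and $1$. Since the conditions are open, it suffices to verify them in this limit, with $N$ held fixed.

In the limit, the $\varphi_k$ are the orthonormal polynomials of a measure on $[0,2]$. Their zeros lie in $(0,2)$, so $\varphi_k(0)\ne0$. For $1\le k\le N$, the kernel polynomial
$$
\theta_k:=\sum_{l<k}\varphi_l(0)\varphi_l
$$
has degree $k-1$, and $\int\theta_kw\,d\mu=w(0)$ for $w\in\Pi_{k-1}$. Hence $\int\xi\theta_k\theta_l\,d\mu=0$ for $l<k$. So the $\xi\theta_k$ form a basis of $W$ that is orthogonal with respect to $\mathcal C$. Also $\sigma_k(w)=\int w\theta_k\,d\mu$ is the $\mathcal C$-inner product of $w$ with $\xi\theta_k$. Therefore
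$$
\mathcal C(w)=\sum_{k=1}^N\frac{\sigma_k(w)^2}{\mathcal C(\xi\theta_k)},
$$
which is diagonal and positive definite, and hence dominant. ∎

**PROOF OF LEMMA 14.** The matrix $\Phi(1/\xi)$ also satisfies the hypotheses of Lemma 14. By Lemma A.2, we can choose $\varepsilon<1/2$ so that $\chi_0(\xi):=\chi_1(\xi/\varepsilon)$ is of type II for both $\Phi(\xi)$ and $\Phi(1/\xi)$. Let $\chi_\infty(\xi):=\chi_0(1/\xi)$.

The function $1-\chi_0-\chi_\infty$ is continuous and non-negative, with compact support in $(0,\infty)$. By a partition of unity, it is a finite sum of windows as in part 1 of Lemma A.2. We have thus written $1$ as a finite sum of continuous functions on $[0,\infty]$. It remains to make these functions rational.

Regard each of them as a function $\chi$ of $\nu:=\xi/(1+\xi)\in[0,1]$, and replace it by its Bernstein polynomial
$$
\chi^{(\ell)}:=\sum_{k=0}^{\ell}\chi|_{\nu=k/\ell}\binom{\ell}{k}\nu^k(1-\nu)^{\ell-k}.
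$$
The new functions are rational in $\xi$ and non-negative. They still sum to one, and they converge uniformly to the original functions as $\ell\to\infty$.

Suppose that $\chi$ vanishes for $\nu<a$, where $a>0$, and let $a\ell\ge4$. For $k\ge a\ell$ we have $\binom{\ell}{k}\le(2/a)^3\binom{\ell-3}{k-3}$. So
$$
\chi^{(\ell)}\le(2/a)^3\nu^3\le(2/a)^3\xi^3 .
$$
Likewise, if $\chi$ vanishes for $\nu>1-a$, then $\chi^{(\ell)}\le(2/a)^3(1+\xi)^{-3}$.

These bounds give the decay required at zero and at infinity. By dominated convergence, they also give convergence of all the moments that occur in the conditions for types I and II. So, for large $\ell$:

- $\chi_0^{(\ell)}$ is of type II for $\Phi(\xi)$;
- $\chi_\infty^{(\ell)}(1/\xi)=\chi_0^{(\ell)}(\xi)$ is of type II for $\Phi(1/\xi)$; and
- every other $\chi^{(\ell)}$ is of type I for $\Phi(\xi)$.

By Lemma A.1 and (Y1), each $\mathcal P[\chi^{(\ell)}\Phi]$ lies in $\mathcal Y_n$. Their sum is $\mathcal P[\Phi]$, which therefore lies in $\mathcal Y_n$. ∎
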